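\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\K}{\ensuremath{\mathbf{K}}}
\newcommand{\T}{\ensuremath{\mathbf{T}}}
\newcommand{\KF}{\ensuremath{\mathbf{K4}}}
\newcommand{\SF}{\ensuremath{\mathbf{S4}}}
\newcommand{\LL}{\ensuremath{\mathbf{L}}}
\newcommand{\Horn}{\mathbf{Horn}}
\newcommand{\Krom}{\mathbf{Krom}}
\newcommand{\core}{\mathbf{core}}
\newcommand{\Pt}{\textnormal{\textsc{P}}}
\newcommand{\NL}{\textnormal{\textsc{NLogSpace}}}
\newcommand{\PS}{\textnormal{\textsc{PSpace}}}
\newcommand{\D}{\Diamond}
\newcommand{\md}{\mathit{md}}
\newcommand{\Req}{\mathit{Req}}

\begin{document}

\title[The Complexity of Sub-Propositional Fragments]
{The Complexity of the Sub-Propositional Fragments of K, T, K4, and S4}
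\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bresolin, Mu\~noz-Velasco, and Sciavicco considered nine clausal fragments of
each of the unimodal logics \K, \T, \KF, and \SF: the Horn, Krom, and core
fragments, and their box and diamond restrictions. The complexity of
satisfiability was known for three of the nine. In this paper, we determine it
for the other six. The core fragment and the three Krom fragments are
\PS-complete for \K\ and \KF, \Pt-complete for \T, and \NL-complete for \SF.
For all four logics, the Horn diamond fragment is \Pt-complete and the core
diamond fragment is \NL-complete. We then allow clauses that hold in every world
of the model, and show that the Horn box fragment remains \Pt-complete for \T,
\KF, and \SF, while it becomes \PS-complete for \K.
\end{abstract}

\maketitle

\section{Introduction}

Many description, temporal, and epistemic logics are built on four modal
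systems: \K, the logic of arbitrary relations; \T, the logic of reflexive
relations; \KF, the logic of transitive relations; and \SF, the logic of
preorders. Satisfiability is \PS-complete in all four~\cite{Lad77,Ngu05}, so it
is natural to ask which restrictions of the language make it tractable.

\medskip

One possibility is to restrict the set of Boolean connectives; see~\cite{BCGM26}
for a survey. Another one, also studied for temporal logic~\cite{AKRZ13}, is to
write formulas in clausal form and restrict the clauses. A \emph{Horn} clause
has at most one positive literal, a \emph{Krom} clause has at most two literals,
and a \emph{core} clause is both Horn and Krom. Literals may contain modal
operators, and admitting only boxes, or only diamonds, inside them gives the
\emph{box} and \emph{diamond} variants. The resulting nine fragments were
studied systematically by Bresolin, Mu\~noz-Velasco, and
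Sciavicco~\cite{BMS18}.

\medskip

The Horn fragments of the four logics are \PS-complete~\cite{CL94,Ngu05}. The
main complexity theorem of~\cite{BMS18} states that the Horn box fragments are
\Pt-complete. The same paper proves \NL-completeness of the core box fragment of
\K, and Wa{\l}\k{e}ga~\cite{Wal19} extended this to \T, \KF, and \SF. As far as
we know, no exact bounds have been given for the remaining six fragments. It is
also asked in~\cite{BMS18} whether the complexity results proved there survive
when clauses are quantified by the universal modality.

\medskip

In this paper, we settle the twenty-four missing cases and obtain the
classification in Table~\ref{tab:main}. The Krom restriction, unlike the Horn
restriction, is sensitive to the logic. In \T\ and \SF\ the whole Krom fragment
is tractable, with boxes and diamonds nested freely. In particular, the \NL\
bound of~\cite{Wal19} for \SF\ needs neither the Horn restriction nor the ban on
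diamonds. In \K\ and \KF, on the other hand, core clauses are already as hard as
the full language. We also answer the question on the universal modality for the
Horn box fragments: \Pt-completeness survives for \T, \KF, and \SF, and is
replaced by \PS-completeness for \K.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc|l}
 & \K & \KF & \T & \SF & \\ \hline
$\LL^{\Horn}$ & \PS & \PS & \PS & \PS & \cite{CL94,Ngu05}\\
$\LL^{\Horn,\Box}$ & \Pt & \Pt & \Pt & \Pt & \cite{BMS18}\\
$\LL^{\core,\Box}$ & NL & NL & NL & NL & \cite{BMS18,Wal19}\\ \hline
$\LL^{\Krom}$, $\LL^{\Krom,\Box}$, $\LL^{\Krom,\D}$
 & \PS & \PS & \Pt & NL & this paper\\
$\LL^{\core}$ & \PS & \PS & \Pt & NL & this paper\\
$\LL^{\Horn,\D}$ & \Pt & \Pt & \Pt & \Pt & this paper\\
$\LL^{\core,\D}$ & NL & NL & NL & NL & this paper
\end{tabular}
\medskip
\caption{Complexity of satisfiability. Every entry is a completeness result, and
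NL stands for \NL.}\label{tab:main}
\end{table}

\medskip

Several ingredients come from earlier work. Worlds without successors are known
to cause hardness: satisfiability of disjunction-free formulas in negation
normal form is co\textsc{NP}-complete in \K~\cite{DLN92} and polynomial on
serial frames~\cite{Hem01}. Chagrov and Rybakov~\cite{CR03} used finite chains
together with a reflexive point to simulate propositional letters in \KF, and
the frames in our \PS\ lower bound are of a similar kind. Our task is to use
such frames to force a ternary disjunction with core clauses, over a single
relation that may be transitive. The upper bounds for Krom formulas build on
implication graphs~\cite{APT79}. The upper bound for the Horn diamond fragments
is a direct adaptation of the completion procedure for the description logic
$\mathcal{EL}$~\cite{BBL05}; we give it in full because the \NL\ bound for the
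core diamond fragments depends on it.

\medskip

Section~\ref{sec:prelim} fixes the notation. Lower bounds are proved in
Section~\ref{sec:lower} and upper bounds in Section~\ref{sec:upper}, which ends
with the classification. Section~\ref{sec:global} deals with the universal
modality.

\section{Syntax and Semantics}\label{sec:prelim}

We use the modal language with one box $\Box$, its dual $\D$, and countably many
propositional letters. The length of $\varphi$ is $|\varphi|$ and its modal
depth is $\md(\varphi)$. Powers such as $\Box^s$ are always written out, and so
contribute $s$ to the length. A \emph{model} is a triple $(W,R,V)$, where $R$ is
a binary relation on $W$ and $V$ assigns a set of letters to each world; truth
at a world, $w\Vdash\varphi$, is defined as usual. An \emph{\LL-model} has an
arbitrary, reflexive, transitive, or reflexive and transitive relation,
according as \LL\ is \K, \T, \KF, or \SF. A formula is \emph{\LL-satisfiable} if
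it holds at some world of some \LL-model. We write $R^k(w)$ for the set of
worlds reached from $w$ by a path of exactly $k$ steps. A \emph{dead end} is a
world without successors. All reductions use logarithmic space.

\medskip

We recall the fragments of~\cite{BMS18}. An \emph{atom} is a letter or $\top$,
a \emph{modality} is a word in $\{\Box,\D\}^*$, and a \emph{positive literal} is
a modality followed by an atom. A \emph{clause} has the form
\[
\Box^s(\neg\lambda_1\vee\dots\vee\neg\lambda_n\vee
\lambda_{n+1}\vee\dots\vee\lambda_{n+m}),
\]
where $s\ge0$ and the $\lambda_i$ are positive literals. We call $\Box^s$ its
\emph{prefix} and the disjunction its \emph{matrix}, and we often write the
matrix as an implication, with $\bot=\neg\top$. The formulas of $\LL^{\Horn}$
are the conjunctions of clauses with $m\le1$. For $\LL^{\Krom}$ the condition is
$n+m\le2$, and for $\LL^{\core}$ both conditions apply. A further superscript
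$\Box$ (resp., $\D$) means that positive literals contain only boxes (resp.,
only diamonds). Prefixes are not affected by this restriction.

\begin{thm}[Known results]\label{thm:known}
For $\LL\in\{\K,\T,\KF,\SF\}$, satisfiability is:
\begin{enumerate}
\item \PS-complete for \LL\ and for $\LL^{\Horn}$~\cite{Lad77,CL94,Ngu05};
\item \Pt-complete for $\LL^{\Horn,\Box}$~\cite{BMS18};
\item \NL-complete for $\LL^{\core,\Box}$~\cite{BMS18,Wal19}.
\end{enumerate}
The lower bounds in (2) and (3) hold for formulas without modal operators.
\end{thm}

To handle prefixes uniformly, we say that $s$ \emph{covers} $k$ if
\[
\K:\ s=k;\qquad \T:\ s\ge k;\qquad
\KF:\ s=k=0\text{ or }1\le s\le k;\qquad \SF:\ k=0\text{ or }s\ge1 .
\]
Given \LL\ and a conjunction of clauses $\varphi$, let $\Gamma_k$ be the set of
matrices $\gamma$ such that $\varphi$ has a clause $\Box^s\gamma$ with $s$
covering $k$. If $S$ is the length of the longest prefix in $\varphi$, then
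$\Gamma_k=\Gamma_{S+1}$ for all $k>S$. The \emph{\LL-closure} of a relation $E$
is the least relation that contains $E$ and has the properties required by \LL.

\begin{lem}\label{lem:levels}
Let $(W,R,V)$ be an \LL-model and $w_0\in W$.
\begin{enumerate}
\item If $w_0\Vdash\varphi$, then $\Gamma_k$ holds throughout $R^k(w_0)$ for
every $k$.
\item If $R$ is the \LL-closure of $E$, and $\Gamma_k$ holds throughout
$E^k(w_0)$ for every $k$, then $w_0\Vdash\varphi$.
\end{enumerate}
\end{lem}

\begin{proof}
In each of the four cases, if $R$ is the \LL-closure of $E$, then $R^s(w_0)$ is
the union of the sets $E^k(w_0)$ such that $s$ covers $k$. This gives (2), and
taking $E=R$ gives (1).
\end{proof}

In Krom formulas it is convenient to push negations inwards. A \emph{literal}
is an expression $M\alpha$ or $M\neg\alpha$, with $M$ a modality and $\alpha$ an
atom. The \emph{complement} $\bar a$ of a literal $a$ is obtained by exchanging
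boxes and diamonds and changing the sign of the atom. Every Krom matrix can then
be written $a\vee b$, possibly with $a=b$. For a Krom formula $\varphi$, let
$A(\varphi)$ be the least set that contains $\D\top$ and the literals of its
matrices, and is closed under complement and deletion of a leading modal
operator.

The three Krom fragments are equally expressive when new letters are
allowed~\cite{BMS18}. We need the following version of this fact.

\begin{lem}\label{lem:kromeq}
For $\LL\in\{\K,\T,\KF,\SF\}$, satisfiability for $\LL^{\Krom}$ reduces to
satisfiability for $\LL^{\Krom,\Box}$, and also to that for $\LL^{\Krom,\D}$.
\end{lem}

\begin{proof}
Take a new letter $q_a$ for each $a\in A(\varphi)$, and replace each clause
$\Box^s(a\vee b)$ by $\Box^s(q_a\vee q_b)$. For all $s\le\md(\varphi)$, add
\[
\Box^s(q_{\bar a}\leftrightarrow\neg q_a),\qquad
\Box^s(q_\alpha\leftrightarrow\alpha),\qquad
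\Box^s(q_{\Box b}\leftrightarrow\Box q_b),
\]
where $a$, the atom $\alpha$, and $\Box b$ range over $A(\varphi)$. Each of
these is a pair of Krom box clauses. A model of $\varphi$ satisfies the new
formula when $q_a$ is interpreted as $a$. Conversely, let the new formula hold
at $w_0$. By induction on $\md(a)$, $q_a\leftrightarrow a$ holds throughout
$R^s(w_0)$ whenever $s+\md(a)\le\md(\varphi)$; note that one of $a,\bar a$ is an
atom or begins with a box. Hence $w_0\Vdash\varphi$. For the diamond fragment,
use $\Box^s(q_{\D b}\leftrightarrow\D q_b)$ as the third family.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we prove that satisfiability of core formulas is \PS-hard for
\K\ and \KF\ (Theorem~\ref{thm:pspace}) and \Pt-hard for \T\
(Theorem~\ref{thm:phard}). The first result comes from one reduction, which is
sound over all frames (Lemma~\ref{lem:sound}) and complete over finite
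transitive frames (Lemma~\ref{lem:complete}).

\medskip

We reduce from the truth problem for quantified Boolean formulas
\[
\Phi=Q_1x_1\dots Q_nx_n\bigwedge_{c}(\ell_{c,0}\vee\ell_{c,1}\vee\ell_{c,2}).
\]
For each Boolean literal $\ell$ over $x_1,\dots,x_n$ we use a letter $p_\ell$,
meaning that $\ell$ has been selected to satisfy some conjunct of $\Phi$. The
first group of clauses builds an evaluation tree in the manner of
Ladner~\cite{Lad77}. It consists of the unit clause $t_0$, the clauses
$\Box^n(t_n\to\D g_c)$ for all $c$, the clauses
\begin{equation}\label{eq:ex}
\Box^{i-1}(t_{i-1}\to\D t_i),\qquad
\Box^i(\D^{n+1-i}p_{x_i}\wedge\D^{n+1-i}p_{\neg x_i}\to\bot)
\end{equation}
for each existential $x_i$, and the clauses
\begin{equation}\label{eq:un}
\Box^{i-1}(t_{i-1}\to\D e_\ell),\qquad \Box^i(e_\ell\to t_i),\qquad
\Box^i(e_\ell\wedge\D^{n+1-i}p_{\bar\ell}\to\bot)
\end{equation}
for each universal $x_i$ and each $\ell\in\{x_i,\neg x_i\}$.

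\medskip

The second group has to force
$g_c\to p_{\ell_{c,0}}\vee p_{\ell_{c,1}}\vee p_{\ell_{c,2}}$ at depth $n+1$.
The choice comes from literals $\D^k\Box v$, which can be satisfied either by
reaching $v$ or by reaching a dead end. To record which literal was satisfied by
a dead end, we use two numbers: the depth of the dead end, and the depth at
which a long path branches off on the way to it. We let the first decrease as
the second increases, so that one record cannot be mistaken for another even in
a transitive model.

Write $\nabla_k$ for $\Box^{n+1+k}$. For $j\in\{1,2,3\}$, a positive literal
$\lambda$, and a letter $v$, the \emph{request} $\Req_j(\lambda,v)$ consists of
the following three clauses, where $m_{j,v}$ is a new letter:
\[
\nabla_0(\lambda\to\D^j m_{j,v}),\qquad
\nabla_j(m_{j,v}\to\D^7\top),\qquad
\nabla_j(m_{j,v}\to\D^{7-2j}\Box v).
\]
With new letters $f,u,b_1,b_2,b_3$, the second group is:
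\begin{align}
&\nabla_0(g_c\to\D^7\Box p_{\ell_{c,0}})
 &&\text{for all $c$},\label{eq:long}\\
&\Req_1(g_c,p_{\ell_{c,1}}),\quad\Req_2(g_c,p_{\ell_{c,2}}),\quad
 \Req_3(\D^7\Box f,u) &&\text{for all $c$},\label{eq:req}\\
&\nabla_j(\D^{7-2j}\Box f\to\Box^7b_j) &&\text{for $j=1,2,3$},\label{eq:det}\\
&\nabla_0(\D^8b_1\wedge\D^5u\to\bot),\quad
 \nabla_0(\D^9b_2\wedge\D^{10}b_3\to\bot),\label{eq:conf}\\
&\nabla_0(\D^kp_\ell\to p_\ell)
 &&\text{for all $\ell$ and $k=6,7,8$}.\label{eq:read}
\end{align}
Let $\varphi_\Phi$ be the conjunction of both groups. It is a core formula, and
it can be computed in logarithmic space.

\begin{lem}\label{lem:sound}
If $\varphi_\Phi$ is \K-satisfiable, then $\Phi$ is true.
\end{lem}

\begin{proof}
Let $w_0\Vdash\varphi_\Phi$ and $w\in R^{n+1}(w_0)$. We first claim that, for
every request $\Req_j(\lambda,v)$ in~\eqref{eq:req},
\begin{equation}\label{eq:choice}
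w\Vdash\lambda\quad\text{implies}\quad w\Vdash\D^{8-j}v\vee\D^{7+j}b_j .
\end{equation}
The request gives a world $y\in R^j(w)$ with $y\Vdash\D^7\top$, and a world
$y'\in R^{7-2j}(y)$ with $y'\Vdash\Box v$. If $y'$ has a successor, then
$w\Vdash\D^{8-j}v$. Otherwise $y'\Vdash\Box f$, so $y\Vdash\Box^7b_j$
by~\eqref{eq:det}. Since $y\Vdash\D^7\top$, we get $w\Vdash\D^{7+j}b_j$.

Next we claim that, if $w\Vdash g_c$, then $w\Vdash p_{\ell_{c,r}}$ for some
$r$. Suppose not. By~\eqref{eq:read}, the formulas $\D^8p_{\ell_{c,0}}$,
$\D^7p_{\ell_{c,1}}$, and $\D^6p_{\ell_{c,2}}$ fail at $w$. The first failure
and~\eqref{eq:long} show that $R^7(w)$ contains a dead end, so
$w\Vdash\D^7\Box f$. The other two failures and~\eqref{eq:choice} give
$w\Vdash\D^8b_1\wedge\D^9b_2$. Applying~\eqref{eq:choice} to the third request
gives $w\Vdash\D^5u\vee\D^{10}b_3$, which contradicts~\eqref{eq:conf}.

We now give a winning strategy for the existential player in the evaluation
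game of $\Phi$. During a play she builds a path $w_0Rw_1R\cdots Rw_n$ such that
$w_i\Vdash t_i$, and $w_i\not\Vdash\D^{n+1-i}p_\ell$ for the literal $\ell$ over
$x_i$ that is made false. If $x_i$ is universal and her opponent makes $\ell$
true, she moves to a successor satisfying $e_\ell$, and~\eqref{eq:un} gives both
conditions. If $x_i$ is existential, she moves to a successor $w_i$ satisfying
$t_i$. By~\eqref{eq:ex}, $w_i\not\Vdash\D^{n+1-i}p_\ell$ for some literal $\ell$
over $x_i$, and she makes this literal false.

At the end of the play, for every $c$, the world $w_n$ has a successor that
satisfies $g_c$, and hence some $p_{\ell_{c,r}}$. If $x_i$ is the variable of
$\ell_{c,r}$, then $w_i\Vdash\D^{n+1-i}p_{\ell_{c,r}}$. So $\ell_{c,r}$ is true,
and she wins.
\end{proof}

\begin{lem}\label{lem:complete}
If $\Phi$ is true, then $\varphi_\Phi$ is satisfiable in a finite transitive
model.
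\end{lem}

\begin{proof}
Take the tree of a winning strategy for the existential player. Its nodes of
depth $i$ are assignments to $x_1,\dots,x_i$, and we call its root $w_0$. For
every leaf and every $c$, choose $r\in\{0,1,2\}$ such that the leaf makes
$\ell_{c,r}$ true, and attach to the leaf a separate \emph{component}, with
parameters given by the following table.
\[
\begin{array}{c|c|l}
r & J & \text{constant letters}\\ \hline
0 & \{1,2\} & p_{\ell_{c,0}},\ b_1,\ b_2\\
1 & \{0,2\} & p_{\ell_{c,1}},\ b_2,\ u\\
2 & \{0,1,3\} & p_{\ell_{c,2}},\ b_1,\ b_3
\end{array}
\]
The component has a \emph{top} $y$, which is a successor of the leaf, and a
\emph{sink} $z$, with a loop. For each $j\in J$ it has a path and an extra edge,
\[
y=y_{j,0}\to y_{j,1}\to\dots\to y_{j,7-j},\qquad y_{j,j}\to z .
\]
Different paths share only $y$. Let $R$ be the transitive closure of the whole
graph. The letters are true at the following worlds, and nowhere else:
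\begin{itemize}
\item $t_i$ at the tree nodes of depth $i$, and $e_\ell$, for $\ell$ over $x_i$,
at those among them that make $\ell$ true;
\item $g_c$ at the top of each component for $c$;
\item the constant letters of a component at all of its worlds;
\item in each component, $m_{j,v}$ at $y_{j,j}$ if $j\in J$, and at $z$ if $v$
is a constant letter.
\end{itemize}

A letter $p_\ell$ occurs only below leaves that make $\ell$ true, and every
world of $R^i(w_0)$, for $1\le i\le n$, is equal to or lies below a tree node of
depth $i$. This gives the clauses with head $\bot$ in~\eqref{eq:ex}
and~\eqref{eq:un}. The other clauses of the first group are immediate.

For the second group, fix a component, with parameters $c,r,J$. The prefix
$\nabla_k$ reaches no tree node, and in the component it reaches only $z$ and
the worlds $y_{j,t}$ with $t\ge k$. Since $f$ is false everywhere, $\Box f$
holds exactly at the dead ends $y_{j,7-j}$. In particular, within the component,
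$\D^7\Box f$ can hold only at $y$, and it does so exactly when $0\in J$.

\smallskip\noindent\emph{Clauses~\eqref{eq:long}.}
If $0\in J$, the dead end $y_{0,7}$ is a witness. Otherwise $r=0$, and $z$ is a
witness.

\smallskip\noindent\emph{Clauses~\eqref{eq:req}.}
A world satisfying $m_{j,v}$ sees $z$, and so satisfies $\D^7\top$. It also
satisfies $\D^{7-2j}\Box v$: the witness is $y_{j,7-j}$ in the case of
$y_{j,j}$, and $z$ in the case of $z$. For the first clause of
$\Req_j(\lambda,v)$, note that $\lambda$ can hold only at $y$, and that
$y\Vdash\D^jm_{j,v}$ if $j\in J$ or $v$ is a constant letter. For $j=1,2$, if
$j\notin J$, then $r=j$ and $p_{\ell_{c,j}}$ is constant. For $j=3$, if
$y\Vdash\D^7\Box f$ and $3\notin J$, then $r=1$ and $u$ is constant.

\smallskip\noindent\emph{Clauses~\eqref{eq:det}.}
The body fails at $z$. Suppose that it holds at $y_{i,t}$, with $i\in J$ and
$t\ge j\ge1$. The only dead end below this world is $y_{i,7-i}$, so
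$t+(7-2j)\le7-i$, and therefore $i\le2j-t\le j$. If $i=j$, then $j\in J$ and
$b_j$ is a constant letter, so $\Box^7b_j$ holds. If $i<j$, then $t>i$, so
$y_{i,t}$ does not see $z$. Paths from it have length at most $7-i-t\le6$, and
$\Box^7b_j$ holds vacuously.

\smallskip\noindent\emph{Clauses~\eqref{eq:conf} and~\eqref{eq:read}.}
The component is closed under successors, and each of $p_\ell,b_j,u$ is true at
all or none of its worlds. This gives~\eqref{eq:read}. No row of the table
contains both $b_1$ and $u$, or both $b_2$ and $b_3$, which
gives~\eqref{eq:conf}.
\end{proof}

The two lemmas together prove the following result.

\begin{thm}\label{thm:pspace}
Satisfiability of core formulas is \PS-hard over every class of frames that
contains all finite transitive frames. In particular, it is \PS-hard for
$\K^{\core}$ and $\KF^{\core}$.
\end{thm}

Reflexive models have no dead ends, and for \T\ we use a different idea: the
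modality of a literal serves as the stack of a pushdown automaton. Reflexivity
corrupts this stack, since it lets us delete boxes and insert diamonds. Both
operations decrease the number of boxes minus the number of diamonds, so we use
stack symbols in which the two numbers are equal.

\begin{thm}\label{thm:phard}
Satisfiability for $\T^{\core}$ is \Pt-hard.
\end{thm}

\begin{proof}
A \emph{path system} consists of a finite set $Q$, a set of axioms in $Q$, and
rules $(q;q',q'')$, which derive $q$ from $q'$ and $q''$. Deciding whether a
given $q_*\in Q$ is derivable is \Pt-complete~\cite{Coo74}, and hence so is the
complementary problem.

Number the rules $1,\dots,m$, and put $M_e=\Box^e\D^e$ for $1\le e\le2m$. Take
letters $x_q,y_q$ for $q\in Q$. Let $I$ contain $x_q\to y_q$ for each axiom $q$
and, for the $r$-th rule $(q;q',q'')$, the implications
\begin{equation}\label{eq:rule}
x_q\to M_{2r-1}x_{q'},\qquad M_{2r-1}y_{q'}\to M_{2r}x_{q''},\qquad
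M_{2r}y_{q''}\to y_q .
\end{equation}
Put $S=4m|Q|$ and
$\varphi=x_{q_*}\wedge\neg y_{q_*}\wedge\bigwedge_{\gamma\in I}\Box^S\gamma$. We
show that $\varphi$ is \T-satisfiable if and only if $q_*$ is not derivable.

Let $w_0\Vdash\varphi$ in a reflexive model. If $q$ has a derivation of height
at most $i\le|Q|$, with axioms at height $0$, then $x_q\to y_q$ holds throughout
$R^{S-4mi}(w_0)$. This follows from~\eqref{eq:rule} by induction on $i$, because
each $M_e$ is monotone and has length at most $4m$. Every derivable element has
a derivation of height at most $|Q|$, so $q_*$ is not derivable.

Conversely, suppose that $q_*$ is not derivable. Let $X$ be the set of positive
literals obtained from $x_{q_*}$ by repeating the following operations:
\begin{enumerate}
\item[(i)] replace a suffix $\lambda$ by $\lambda'$, where
$(\lambda\to\lambda')\in I$;
\item[(ii)] delete a box from the modality, or insert a diamond into it.
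\end{enumerate}
Consider the model whose worlds are all modalities, in which the successors of
$w$ are $w$, $w\Box$, and $w\D$, and in which $p\in V(w)$ if and only if
$wp\in X$. By (ii), $w\Box\lambda\in X$ implies $w\lambda\in X$, which implies
$w\D\lambda\in X$. So all three of these words are in $X$ exactly when the first
is, and some of them is in $X$ exactly when the last is. By induction, for every
positive literal $\lambda$ ending in a letter, $w\Vdash\lambda$ if and only if
$w\lambda\in X$. Hence $I$ holds everywhere, by (i), and $x_{q_*}$ holds at the
empty word. It remains to show that $y_{q_*}\notin X$.

The number of boxes minus the number of diamonds is preserved by (i) and
decreased by (ii). So a sequence of operations leading from $x_{q_*}$ to
$y_{q_*}$ uses only (i). We claim that every word obtained from $x_{q_*}$ by (i)
has the form $M_{e_1}\cdots M_{e_k}v$, with $v$ a letter, where:
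\begin{itemize}
\item if $e_i=2r$ for some $i$, then the first premise of rule $r$ is derivable;
\item if $v=y_q$, then $q$ is derivable.
\end{itemize}
Such a word has the suffix $M_ev$ only if $k\ge1$ and $e=e_k$, as one sees by
counting the diamonds after the last box. So operation (i) only adds, replaces,
or removes a whole final block, and changes $v$. The axiom implications and the
first implication of~\eqref{eq:rule} clearly preserve the claim. The second
introduces $M_{2r}$ when $v=y_{q'}$, so that $q'$ is derivable. The third
introduces $y_q$ when both $q'$ and $q''$ are derivable, so that $q$ is
derivable. The claim follows, and it shows that $y_{q_*}\notin X$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

In this section we give decision procedures, first for the Krom fragments of \T\
and \SF\ (Theorems~\ref{thm:T} and~\ref{thm:S4}), and then for the Horn diamond
and core diamond fragments of all four logics (Theorems~\ref{thm:horndia}
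and~\ref{thm:coredia}). We use the closure of \NL\ under
complement~\cite{Imm88,Sze88}.

\medskip

Let $A$ be a finite set divided into complementary pairs $\{a,\bar a\}$, and let
$C$ be a set of disjunctions $a\vee b$ with $a,b\in A$. A \emph{solution} of $C$
is a set $t\subseteq A$ that contains exactly one element of each pair and at
least one disjunct of each member of $C$. The \emph{implication graph} of $C$
has the edges $\bar a\to b$ and $\bar b\to a$ for each $a\vee b$ in $C$. Write
$a\le_Cb$ if it has a path, possibly empty, from $a$ to $b$. Then $a\le_Cb$
implies $\bar b\le_C\bar a$, and solutions are upward closed. Moreover, $C$ has
no solution if and only if $a\le_C\bar a\le_Ca$ for some $a$~\cite{APT79}. The
next lemma is also standard (see~\cite{EIS76}).

\begin{lem}\label{lem:2sat}
Suppose that $C$ has a solution. A set $X\subseteq A$ is contained in a solution
if and only if there are no $a,b\in X$, equal or not, with $a\le_C\bar b$.
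\end{lem}

\begin{proof}
Necessity is clear. For sufficiency, let $Y$ be the upward closure of $X$. It
contains no complementary pair, since $a\le_Cc$ and $b\le_C\bar c$ imply
$a\le_C\bar b$. Given a solution $t$, put
$t'=Y\cup\{c\in t\mid\bar c\notin Y\}$. This set contains exactly one element of
each pair. Let $a\vee b$ be in $C$, say with $a\in t$. Either $a\in t'$, or
$\bar a\in Y$ and hence $b\in Y$. So $t'$ is a solution.
\end{proof}

\begin{thm}\label{thm:T}
Satisfiability for $\T^{\Krom}$ is in \Pt.
\end{thm}

\begin{proof}
Let $A=A(\varphi)$ and $d=\md(\varphi)$. For $k\le d$, put
\[
B_k=\Gamma_k\cup\{\top\vee\top\}\cup\{\bar a\vee\D a\mid\D a\in A\}.
\]
Every solution $t$ of $B_k$ contains $\top$ and $\D\top$, and it includes the
set $t^\Box=\{b\mid\Box b\in t\}$.

The algorithm computes sets $C_d,C_{d-1},\dots,C_0$ of disjunctions. It rejects
as soon as one of them has no solution, and accepts otherwise. We start with
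$C_d=B_d$. For $k<d$, the set $C_k$ consists of $B_k$ and those of the following
disjunctions whose literals are in $A$:
\[
\overline{\Box a}\vee\overline{\Box b}\ \text{ and }\
\overline{\Box a}\vee\overline{\D b}\ \text{ if }a\le_{C_{k+1}}\bar b;\qquad
\overline{\D a}\vee\overline{\D a}\ \text{ if }a\le_{C_{k+1}}\bar a .
\]
Each $C_k$ has at most $|A|^2$ members, so this takes polynomial time. If
$C_{k+1}$ has a solution, then for every solution $t$ of $B_k$:
\begin{itemize}
\item[($*$)] $t$ is a solution of $C_k$ if and only if, for every $\D a\in t$,
some solution of $C_{k+1}$ includes $t^\Box\cup\{a\}$.
\end{itemize}
Indeed, the added disjunctions exclude exactly the obstructions listed in
Lemma~\ref{lem:2sat} for the sets $t^\Box\cup\{a\}$. An obstruction inside
$t^\Box$ can be excluded without reference to a diamond because $\D\top\in t$.

Let $w_0\Vdash\varphi$ in a reflexive model. By Lemma~\ref{lem:levels}, ($*$),
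and downward induction on $k$, the members of $A$ true at any world of
$R^k(w_0)$ form a solution of $C_k$. Since $R^k(w_0)\ne\emptyset$, the algorithm
accepts.

Conversely, suppose that it accepts. Take as worlds the pairs $(t,k)$ with $t$ a
solution of $C_k$, and make a letter true at $(t,k)$ when it belongs to $t$. Let
$(t,k)\mathrel{E}(t',k+1)$ if $t^\Box\subseteq t'$, and let $R$ be the reflexive
closure of $E$. We claim that $(t,k)\Vdash a$ whenever $a\in t$ and
$k+\md(a)\le d$. The proof is by induction on $\md(a)$, and depth $0$ is clear.
If $a=\Box b$, then $b$ belongs to $t$ and to the first component of every
$E$-successor. If $a=\D b$, then $k<d$, and ($*$) gives an $E$-successor whose
first component contains $b$. In both cases the induction hypothesis applies.

Every literal $a$ of a matrix in $\Gamma_k$ satisfies $k+\md(a)\le d$, so
$\Gamma_k$ holds at each world $(t,k)$. By Lemma~\ref{lem:levels}, $\varphi$
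holds at each world $(t,0)$.
\end{proof}

In \SF\ the stack used in Theorem~\ref{thm:phard} collapses. Call two modalities
$M,M'$ equivalent if $Mp\leftrightarrow M'p$ is valid in \SF. This equivalence
is preserved by concatenation and by exchanging boxes and diamonds. It has seven
classes (see~\cite{HC96}), represented by the empty word, $\Box$, $\D$,
$\Box\D$, $\D\Box$, $\Box\D\Box$, and $\D\Box\D$. In particular, the class of a
modality can be computed by a finite automaton.

\begin{thm}\label{thm:S4}
Satisfiability for $\SF^{\Krom}$ is in \NL.
\end{thm}

\begin{proof}
Let $A$ be the set of all literals over $\top$ and the letters of $\varphi$,
with equivalent modalities identified. It has fourteen elements per atom, it is
closed under $\Box$, $\D$, and complement, and $\Box\Box a=\Box a$ in $A$. Call
the matrix of a clause \emph{local} if its prefix is empty, and \emph{global}
otherwise. We count $\top\vee\top$ among the global matrices.

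Let $C$ be the set of disjunctions whose implication graph has the edges
\[
M\bar a\to Mb,\qquad M\bar b\to Ma,\qquad M\Box c\to Mc,\qquad Mc\to M\D c,
\]
for all modalities $M$, global matrices $a\vee b$, and $c\in A$. This set of
edges is closed under contraposition, so $C$ is well defined, and $C$ contains
the global matrices. Write $\le$ for $\le_C$. The edges are also closed under
prefixing both ends by $\Box$, so
\begin{equation}\label{eq:mono}
a\le b\quad\text{implies}\quad\Box a\le\Box b .
\end{equation}
Put $N=\{\Box a\mid\bar a\le a\}$. Let $C^+$ consist of $C$, the local matrices,
and the disjunctions $c\vee c$ for $c\in N$. We claim that $\varphi$ is
\SF-satisfiable if and only if $C^+$ has a solution.

Let $w_0\Vdash\varphi$ in an \SF-model, which we may assume to be generated by
$w_0$. The global matrices hold everywhere. By monotonicity and reflexivity, so
does every edge, read as an implication. Thus, if $\bar a\le a$, then $a$ holds
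everywhere, and so does $\Box a$. The members of $A$ true at $w_0$ therefore
form a solution of $C^+$.

Conversely, let $t_0$ be a solution of $C^+$. Take as worlds the solutions of
$C$ that include $N$, and make a letter true at $t$ when it belongs to $t$. Let
$tRt'$ if every member of $t$ of the form $\Box c$ belongs to $t'$. This is a
preorder. We show, by induction on the length of a literal $a$, that $t\Vdash a$
whenever the class of $a$ is in $t$. For atoms and negated atoms this is clear.
If $\Box b\in t$ and $tRt'$, then $\Box b\in t'$, and hence $b\in t'$.

If $\D b\in t$, we apply Lemma~\ref{lem:2sat} to
$X=\{b\}\cup\{\Box c\mid\Box c\in t\}$. Two members of $t$ cannot form an
obstruction, because $t$ is a solution. If $\Box c\le\bar b$ with $\Box c\in t$,
then~\eqref{eq:mono} gives $\Box c=\Box\Box c\le\Box\bar b$, so
$\Box\bar b\in t$. If $b\le\bar b$, then $\Box\bar b\in N\subseteq t$. Both
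cases are impossible, since $\Box\bar b$ is the complement of $\D b$. So some
solution $t'$ of $C$ includes $X$. As $N\subseteq X$, the set $t'$ is a world;
moreover, $tRt'$ and $b\in t'$. This completes the induction. The global
matrices now hold everywhere and the local ones hold at $t_0$, so
$t_0\Vdash\varphi$.

The set $C$ can be computed in logarithmic space. To certify that $C^+$ has no
solution, guess, edge by edge, a path from some $c$ to $\bar c$ and back in its
implication graph. Whenever an edge comes from a member $\Box a$ of $N$, guess
$a$ and a path from $\bar a$ to $a$ in the graph of $C$. Only a constant number
of vertices are stored at any time. Hence unsatisfiability, and therefore
satisfiability, is in \NL.
\end{proof}

\medskip

We turn to the diamond fragments. Fix $\LL\in\{\K,\T,\KF,\SF\}$ and a formula
$\varphi$ of $\LL^{\Horn,\D}$ whose longest prefix has length $S$. We write
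matrices as $\lambda_1\wedge\dots\wedge\lambda_r\to\lambda$, using $\top$ for an
empty body and $\bot$ for an empty head. Let $\Lambda$ be the least set that
contains $\top$ and the positive literals of $\varphi$ and is closed under
deletion of a leading diamond. A \emph{level} is a number $k\le S+1$, and we put
$k^+=\min(k+1,S+1)$.

Adapting~\cite{BBL05}, we derive judgements $a\vdash_kc$, with $a\in\Lambda$ and
$c\in\Lambda\cup\{\bot\}$, by the following rules:
\begin{enumerate}
\item[(C1)] $a\vdash_ka$ and $a\vdash_k\top$;
\item[(C2)] if $(\lambda_1\wedge\dots\wedge\lambda_r\to\lambda)\in\Gamma_k$ and
$a\vdash_k\lambda_i$ for all $i$, then $a\vdash_k\lambda$;
\item[(C3)] if $a\vdash_k\D b$, $b\vdash_{k^+}c$, and $\D c\in\Lambda$, then
$a\vdash_k\D c$;
\item[(C4)] if $a\vdash_k\D b$ and $b\vdash_{k^+}\bot$, then $a\vdash_k\bot$;
\item[(C5)] for \T\ and \SF: if $a\vdash_kc$ and $\D c\in\Lambda$, then
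$a\vdash_k\D c$;
\item[(C6)] for \KF\ and \SF: if $a\vdash_k\D b$ and $b\vdash_{k^+}\D c$, then
$a\vdash_k\D c$.
\end{enumerate}
In a model with $w_0\Vdash\varphi$, we say that a world \emph{has level $k$} if
it lies in $R^j(w_0)$ for some $j$ with $\min(j,S+1)=k$. A world may have
several levels. A world of level $k$ satisfies $\Gamma_k$, and its successors
have level $k^+$.

\begin{lem}\label{lem:el}
The formula $\varphi$ is \LL-unsatisfiable if and only if $\top\vdash_0\bot$.
\end{lem}

\begin{proof}
Let $w_0\Vdash\varphi$ in an \LL-model. By induction on derivations,
$a\vdash_kc$ implies that $a\to c$ holds at every world of level $k$. Hence
$\top\nvdash_0\bot$.

Conversely, suppose that $\top\nvdash_0\bot$. Take as worlds the pairs $(a,k)$
with $a\nvdash_k\bot$, and make $p$ true at $(a,k)$ when $a\vdash_kp$. Let
$(a,k)\mathrel{E}(b,k^+)$ if $a\vdash_k\D b$; the target is a world by (C4). Let
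$R$ be the \LL-closure of $E$. We show, by induction on $c\in\Lambda$, that
$(a,k)\Vdash c$ if and only if $a\vdash_kc$. This is clear for atoms.

If $a\vdash_k\D b$, then $(b,k^+)$ is a successor of $(a,k)$, and it satisfies
$b$ by (C1) and the induction hypothesis. If $(a,k)\Vdash\D b$, then some
$E$-path leads from $(a,k)$ to a world $(a',k')$ with $a'\vdash_{k'}b$. We can
choose the path to be nonempty unless \LL\ is \T\ or \SF, and to have at most
one edge unless \LL\ is \KF\ or \SF. For an empty path, apply (C5). Otherwise,
apply (C3) to the last edge and then (C6) to the earlier edges, in reverse
order. In either case $a\vdash_k\D b$.

By (C2), $\Gamma_k$ holds at every world $(a,k)$. So $(\top,0)\Vdash\varphi$ by
Lemma~\ref{lem:levels}.
\end{proof}

There are polynomially many judgements and rule instances, so the derivable
judgements can be computed in polynomial time.

\begin{thm}\label{thm:horndia}
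For $\LL\in\{\K,\T,\KF,\SF\}$, satisfiability for $\LL^{\Horn,\D}$ is in \Pt.
\end{thm}

Suppose now that $\varphi$ is also a core formula. Derivations still branch, at
(C3) and (C6), but we can turn them into paths by allowing literals outside
$\Lambda$. On all literals $\D^i\alpha$ with $\alpha$ an atom in $\Lambda$,
define the steps $\Rightarrow_k$ as follows:
\begin{enumerate}
\item[(R1)] $\D^i\alpha\Rightarrow_k\D^i\top$ and
$\D^{i+1}\top\Rightarrow_k\D^i\top$;
\item[(R2)] $\D^i\lambda\Rightarrow_k\D^i\lambda'$ if
$(\lambda\to\lambda')\in\Gamma_{k+i}$ and $\lambda'\ne\bot$;
\item[(R3)] for \T\ and \SF: $\lambda\Rightarrow_k\D\lambda$;
\item[(R4)] for \KF\ and \SF: $\D\D\lambda\Rightarrow_k\D\lambda$.
\end{enumerate}
A \emph{refutation} is a sequence $(a_0,k_0),\dots,(a_r,k_r)$, with
$a_i\in\Lambda$ and $(a_0,k_0)=(\top,0)$, such that:
\begin{itemize}
\item for $i<r$, we have $k_{i+1}=k_i^+$ and
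$a_i\Rightarrow_{k_i}^*\D a_{i+1}$;
\item for some matrix in $\Gamma_{k_r}$ with head $\bot$, we have
$a_r\Rightarrow_{k_r}^*\lambda$ for each of its (at most two) body literals
$\lambda$.
\end{itemize}

\begin{lem}\label{lem:ref}
A formula of $\LL^{\core,\D}$ is \LL-unsatisfiable if and only if it has a
refutation.
\end{lem}

\begin{proof}
Let $w_0\Vdash\varphi$ in an \LL-model. If $\lambda\Rightarrow_k\lambda'$, then
$\lambda\to\lambda'$ holds at every world of level $k$. A refutation would thus
give, successively, a world of level $k_i$ satisfying $a_i$, and the last of
these worlds would violate $\Gamma_{k_r}$.

For the converse, observe that $\lambda\Rightarrow_{k^+}\lambda'$ implies
$\D\lambda\Rightarrow_k\D\lambda'$, because $\Gamma_{k^++i}=\Gamma_{k+1+i}$. We
show by induction on derivations that $a\vdash_kc$ with $c\ne\bot$ implies
$a\Rightarrow_k^*c$. Rule (C1) is handled by (R1), and (C5) by (R3). Rule (C2)
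is handled by (R2), since a core matrix with a positive head has a single body
literal. For (C3), the observation gives
$a\Rightarrow_k^*\D b\Rightarrow_k^*\D c$. For (C6), it gives
$a\Rightarrow_k^*\D b\Rightarrow_k^*\D\D c\Rightarrow_k\D c$.

If $\varphi$ is unsatisfiable, then $\top\vdash_0\bot$ by Lemma~\ref{lem:el}. In
a derivation of this judgement, $\bot$ is introduced by one application of (C2)
and then carried to the conclusion by applications of (C4). By the previous
paragraph, the other premises of these applications yield a refutation.
\end{proof}

It remains to bound the number of diamonds on a path. We use the usual
hill-cutting argument for one-counter automata (see~\cite{Val73}). Put
$n=|\Lambda|+S+1$. Then $n$ exceeds $S$, the number of atoms in $\Lambda$, and
the modal depth of every member of $\Lambda$.

\begin{lem}\label{lem:hill}
If $a\Rightarrow_k^*c$ and $\md(a),\md(c)\le n$, then every literal on a
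shortest path from $a$ to $c$ has modal depth less than $2n+n^5$.
\end{lem}

\begin{proof}
A step changes the depth by at most $n$. A step remains a step when the same
number of diamonds is removed from both sides, provided that both depths stay at
least $2n$. For (R2), this is because $i>S$ before and after the removal, so
that $\Gamma_{k+i}$ does not change.

Suppose that some position of a shortest path has depth at least $2n+n^5$. For
each of the $n^4+1$ numbers $h=2n,3n,\dots,2n+n^5$, let $I_h$ be the maximal
segment around this position on which all depths are at least $h$. The two ends
of $I_h$ have depths in $[h,h+n-1]$. For each end, record its atom and its depth
minus $h$. There are at most $n^4$ possible records, so some $h<h'$ have the
same one. Remove $h'-h$ diamonds from every literal of $I_{h'}$. The result is a
path with the same ends as $I_h$. It is shorter than $I_h$, because the ends of
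$I_h$ have depth below $h'$. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:coredia}
For $\LL\in\{\K,\T,\KF,\SF\}$, satisfiability for $\LL^{\core,\D}$ is in \NL.
\end{thm}

\begin{proof}
Guess a refutation one pair at a time, and guess each required path one step at
a time. Store a literal $\D^i\alpha$ as the atom $\alpha$ and the number $i$ in
binary. By Lemma~\ref{lem:hill}, logarithmic space suffices. By
Lemma~\ref{lem:ref}, unsatisfiability is in \NL, and hence so is satisfiability.
\end{proof}

We can now state the main result. Together with Theorem~\ref{thm:known}, it
accounts for every entry of Table~\ref{tab:main}.

\begin{thm}\label{thm:main}
Let $\LL\in\{\K,\T,\KF,\SF\}$.
\begin{enumerate}
\item Satisfiability for each of $\LL^{\core}$, $\LL^{\Krom}$,
$\LL^{\Krom,\Box}$, and $\LL^{\Krom,\D}$ is \PS-complete if $\LL\in\{\K,\KF\}$,
\Pt-complete if $\LL=\T$, and \NL-complete if $\LL=\SF$.
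\item Satisfiability is \Pt-complete for $\LL^{\Horn,\D}$ and \NL-complete for
$\LL^{\core,\D}$.
\end{enumerate}
\end{thm}

\begin{proof}
The fragments in (1) are contained in $\LL^{\Krom}$, so the upper bounds follow
from Theorems~\ref{thm:known}(1), \ref{thm:T}, and~\ref{thm:S4}. For \K, \KF,
and \T, Theorems~\ref{thm:pspace} and~\ref{thm:phard} give the lower bounds for
$\LL^{\core}$, and hence for $\LL^{\Krom}$. Lemma~\ref{lem:kromeq} transfers
them to the other two Krom fragments. The upper bounds in (2) are
Theorems~\ref{thm:horndia} and~\ref{thm:coredia}. The remaining lower bounds are
the propositional ones recalled in Theorem~\ref{thm:known}.
\end{proof}

\section{Universally Quantified Clauses}\label{sec:global}

In this section we extend $\LL^{\Horn,\Box}$ with \emph{universal clauses}
$[U]\gamma$, where $\gamma$ is a Horn box matrix that must hold at every world.
Ordinary clauses are still allowed, and the sets $\Gamma_k$ refer to them. The
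method is the collapse of a model to a path from~\cite[Lemma~4.1]{BMS18}.

A \emph{trace} for $\varphi$ is a nonempty, finite or infinite, sequence
$V_0,V_1,\dots$ of sets of letters of $\varphi$. A literal $\Box^i\alpha$ holds
at position $k$ if $\alpha=\top$, or there is no position $k+i$, or
$\alpha\in V_{k+i}$. For $\LL\in\{\K,\T\}$, a trace is \emph{good} if every
position $k$ satisfies $\Gamma_k$ and the universal matrices and, in the case of
\T, the trace is infinite and $V_0\supseteq V_1\supseteq\cdots$.

\begin{lem}\label{lem:trace}
For $\LL\in\{\K,\T\}$, a Horn box formula with universal clauses is
\LL-satisfiable if and only if it has a good trace.
\end{lem}

\begin{proof}
Let $w_0\Vdash\varphi$. For each $k$ with $R^k(w_0)\ne\emptyset$, let $V_k$ be
the set of letters of $\varphi$ true throughout $R^k(w_0)$. A literal
$\Box^i\alpha$ holds at position $k$ exactly when it is true throughout
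$R^k(w_0)$. Hence every Horn box matrix true throughout this set holds at
position $k$. In a reflexive model the sets $R^k(w_0)$ increase, so the trace is
infinite and decreasing.

Conversely, view a good trace as a model with edges $k\to k+1$, and add all
loops in the case of \T. On a decreasing trace, the loops do not change the
truth of the literals $\Box^i\alpha$. Now apply Lemma~\ref{lem:levels}.
\end{proof}

\begin{thm}\label{thm:global}
Satisfiability for $\LL^{\Horn,\Box}$ with universal clauses is \Pt-complete if
$\LL\in\{\T,\KF,\SF\}$, and \PS-complete if $\LL=\K$.
\end{thm}

\begin{proof}
The \Pt\ lower bounds are propositional. For \KF\ and \SF, passing to generated
submodels shows that $[U]\gamma$ can be replaced by $\gamma\wedge\Box\gamma$, so
Theorem~\ref{thm:known}(2) applies. For the other two logics, let $n=|\varphi|$.

A good trace for \T\ decreases strictly at most $n$ times. So it is constant on
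the positions $jn,\dots,(j+1)n$ for some $j\le n$. Replace all later sets by
$V_{jn}$. Positions up to $jn$ satisfy the same literals of $\varphi$ as before.
A position $k>jn$ now satisfies the same literals as $jn$, and
$\Gamma_k\subseteq\Gamma_{jn}$. So the new trace is good, and it is constant
from position $n^2$ on. The existence of such a trace is expressed by a
propositional Horn formula of polynomial size, with letters $p_k$ for $k\le n^2$.
It consists of the clauses $p_{k+1}\to p_k$ and the matrices required at each
position $k\le n^2$, with $\Box^ip$ replaced by $p_{\min(k+i,n^2)}$ and
$\Box^i\top$ by $\top$. Hence the problem is in \Pt.

For \K, guess a trace from left to right, keeping a counter $k$ and the window
$V_k,\dots,V_{k+n}$, which suffices to check position $k$. Accept if the trace
ends with all positions checked, or if more than $n+1+2^{n(n+1)}$ positions have
been checked. In the latter case, either the trace is known to end and we check
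its remaining positions, or two positions beyond $n$ have the same full window.
Then repeating the segment between them gives an infinite good trace, since
$\Gamma_k=\emptyset$ for $k>n$. By Savitch's theorem, the problem is in \PS.

For hardness, we use $\Box$ as a next-time operator, as in temporal Horn
logic~\cite{CL93,AKRZ13}. Consider a deterministic polynomial-space Turing
machine and an input. Encode configurations as words of polynomial length $m$
between two end markers, so that the next symbol in a cell is a function
$\delta$ of the symbols in that cell and its two neighbours. Halting
configurations repeat forever. Let the letter $c_{i,\sigma}$ say that cell $i$
holds $\sigma$. Take unit clauses for the initial configuration, universal unit
clauses for the end markers, the clauses
\[
[U](c_{i-1,\rho}\wedge c_{i,\sigma}\wedge c_{i+1,\tau}\to
\Box c_{i,\delta(\rho,\sigma,\tau)})\qquad(1\le i\le m),
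\]
the clauses $[U](c_{i,\sigma}\to\bot)$ for symbols $\sigma$ carrying the
accepting state, and the clause $[U](\Box f\to\bot)$. The last clause excludes
dead ends. Hence, in any model, each $R^k(w_0)$ is nonempty and satisfies the
letters of the $k$-th configuration, so the machine does not accept. Conversely,
if it does not accept, its run is a model, with $f$ false everywhere. Since \PS\
is closed under complement, this proves hardness.
\end{proof}

\section{Conclusions}

We have completed the complexity classification of the nine sub-propositional
fragments of~\cite{BMS18} for \K, \T, \KF, and \SF. The Horn fragments and the
core fragments with one kind of operator behave in the same way in all four
logics. The Krom fragments and the full core fragment do not. Over reflexive
frames, the constraints that successors impose on a world can be expressed by
binary clauses, and satisfiability is tractable. In \K\ and \KF, dead ends allow
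core clauses to simulate ternary disjunction, and the complexity of the full
logic is recovered.

\medskip

Our results concern a single accessibility relation. The proofs of
Theorems~\ref{thm:S4} and~\ref{thm:coredia} depend on this, and the multi-modal
case needs a separate analysis. With universal clauses we have treated the Horn
box fragments. Replacing $[U]\gamma$ by $\gamma\wedge\Box\gamma$ shows that all
the entries of Table~\ref{tab:main} for \KF\ and \SF\ are unchanged in that
setting, but we have not classified the other fragments of \K\ and \T\ there.

\end{document}
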